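\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\cN{\mathcal N}
\newcommand\cP{\mathcal P}
\newcommand\cH{\mathcal H}
\newcommand\cM{\mathcal M}
\newcommand\cS{\mathcal S}
\newcommand\cK{\mathcal K}
\newcommand\ls{\underline\sigma}
\newcommand\us{\overline\sigma}
\newcommand\lm{\underline\mu}
\newcommand\um{\overline\mu}
\newcommand\av{\operatorname{av}}
\newcommand\Lip{C_{l.Lip}(\R)}

\begin{document}
\title{Min-max linear regression under model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regression model of Yang and Yao, whose error has uncertain mean and variance in the sense of sublinear expectation. They showed that, for a convex loss, the population min-max problem reduces to a classical one with constant volatility. We find the exact asymptotic min-max risk over all estimators, for convex and non-convex losses and for any sublinear error distribution. The covariates are random, and the error law may change at every observation in response to the past. The problem again reduces to a classical one, with errors of least Fisher information. A single estimator, which uses no knowledge of the uncertainty, attains the bound for all bowl-shaped losses and has a classical normal limit after studentization. For G-normal errors, a constant volatility is least favourable if and only if $(\um-\lm)^2\le4(\sqrt2-1)\us^2$.
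\end{abstract}

\section{Introduction}

Robust statistics began with a game. In Huber's theory \cite{Hu64,HR}, nature picks an error law from a convex family and the statistician picks an estimator. The value of the game is the reciprocal of the least Fisher information in the family. Bickel \cite{B82} later showed that regression slopes can be estimated efficiently without knowing the error law. In both results nature moves once, and the errors are independent draws from the law it has chosen.

Peng's theory of sublinear expectation \cite{P} lets nature move at every observation, after seeing the past. Normalized sums then have a G-normal limit, and classical procedures lose their guarantees. For example, the $t$-test exceeds its nominal level even in large samples \cite{PZ}.

Yang and Yao \cite{YY} introduced the distribution-uncertain regression model
\begin{equation}\label{model}
Y=\beta^\top X+\eta+\varepsilon,\qquad \beta\in\R^q.
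\end{equation}
Here $\eta\in[\lm,\um]$ carries the mean uncertainty, and $\varepsilon$ is G-normal with volatility bounds $0<\ls<\us$. For a loss $\phi$ and a deterministic $X$, they considered the population parameters
\begin{equation}\label{pop}
\overline\beta^*(\phi)=\arg\min_b\E[\phi(Y-b^\top X-\eta)],\qquad
\underline\beta^*(\phi)=\arg\min_b-\E[-\phi(Y-b^\top X-\eta)],
\end{equation}
where $\E$ is the sublinear expectation. Their main result \cite[Theorem 2.1]{YY} says that for convex $\phi$ these parameters can be computed under the constant volatilities $\us$ and $\ls$. From it they derived an estimator, and they stated its consistency for data made of long homogeneous Gaussian groups \cite[Theorem 3.2]{YY}.

These results have three restrictions. The loss must be convex. The criterion subtracts $\eta$, which is not observed, so it does not measure the cost of mean uncertainty. Finally, the estimation theory allows the error law to change only rarely. Does the min-max problem still reduce to a classical model without these restrictions, and if so, to which one?

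Our main result, Theorem~\ref{main}, answers this question for random covariates with covariance matrix $\Sigma$. Let $\cP$ be the family of laws behind an arbitrary sublinear error distribution, and let $I_*$ be its least Fisher information. For a large class of losses $\ell$, convex or not,
\[
\lim_{T\to\infty}\ \inf_{\text{estimators }b}\ \sup E\,\ell\big(\sqrt T(b-\beta)\big)
=\inf_{u\in\R^q}E\,\ell\big(u+Z/\sqrt{I_*}\big),\qquad Z\sim\cN(0,\Sigma^{-1}).
\]
The supremum runs over the parameters and over all ways of choosing each of the $T$ error laws from $\cP$ given the past. Thus nature gains nothing by moving more than once. The estimator behind the upper bound does not depend on $\cP$, and it gives confidence ellipsoids of exact asymptotic level (Theorem~\ref{clt}). For the model \eqref{model}, Theorem~\ref{vol} determines exactly when the least favourable model still has constant volatility.

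Regression under finitely many error laws was studied in \cite{L16,L17}. The closest successor of \cite{YY} is the work of Li and Yang \cite{LY}, extended to generalized linear models in \cite{LY2}. In \cite{LY} they prove asymptotic normality of a within-window least squares estimator, for i.i.d.\ covariates and independent Gaussian groups. They propose as future work the model with a maximally distributed intercept, G-normal errors and nonlinear independence. We treat the slope in that model, and Corollary~\ref{groups} also improves their asymptotic variance for grouped data. It has long been known that random covariates permit consistent estimation under almost arbitrary noise \cite{GP}. Our concern is the exact optimal risk.

The construction combines several known ideas. We learn the score function by score matching \cite{Cox,Hy}, as is done for i.i.d.\ regression errors in \cite{FKXS}, using online gradient descent \cite{Zi}. Predictable variance-stabilizing weights come from sequential inference \cite{LvdL,Ha}. That a moving average is calibrated on arbitrary sequences is an idea from forecasting \cite{MSA}. The new point is that these devices together reach Huber's bound although no conditional error law or variance can be estimated consistently.

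Section~\ref{s2} treats the population problem without convexity. Section~\ref{s3} contains the main theorem and the estimator, and Section~\ref{s4} gives applications. The cited results are stated in Appendix~\ref{sA}, and the proofs are in Appendix~\ref{sB}.

\section{Non-convex losses under distribution uncertainty}\label{s2}

Let $\cM$ be the class of continuous martingales $M$ on $[0,1]$, in any filtration, with $M_0=0$ and $\ls^2dt\le d\langle M\rangle_t\le\us^2dt$. The G-normal error satisfies
\begin{equation}\label{rep}
\E[\phi(\varepsilon)]=\sup_{M\in\cM}E\phi(M_1),\qquad\phi\in\Lip.
\end{equation}
Here $\Lip$ consists of the functions whose local Lipschitz constant grows at most polynomially. Throughout, $\zeta$ is a standard normal variable.

The argument of \cite{YY} rests on the fact that the volatility $\us$ attains \eqref{rep} for convex $\phi$. We need the elementary converse, for which we claim no novelty.

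\begin{lemma}\label{rigid}
Let $\phi\in\Lip$. Suppose that $\E[\phi(x+\varepsilon)]=E\phi(x+\sigma\zeta)$ for some $x\in\R$ and $\sigma\in[\ls,\us]$. Then $\phi$ is convex if $\sigma>\ls$, and concave if $\sigma<\us$.
\end{lemma}

So that argument cannot go beyond convex losses. Its conclusion nevertheless holds for the usual non-convex losses of robust regression, such as those of Tukey and Hampel.

\begin{theorem}\label{popthm}
Let $\phi\in\Lip$ be even, non-constant, and non-decreasing on $[0,\infty)$. Both sets of minimizers in \eqref{pop} equal $\{b:b^\top X=\beta^\top X\}$. So does the set of minimizers under any constant volatility in $[\ls,\us]$.
\end{theorem}

Neither this statement nor \cite[Theorem 2.1]{YY} involves $\um-\lm$. To see the effect of mean uncertainty, we must minimize over rules that use only the observed data.

\section{Min-max regression under distribution uncertainty}\label{s3}

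Let the total error $e$ have any sublinear distribution on $\Lip$, and put
\[
\cP=\Big\{\text{laws }F:\ \int\phi\,dF\le\E[\phi(e)]\ \text{ for all }\phi\in\Lip\Big\}.
\]
This family is non-empty, convex and weakly compact, and its moments of each order are bounded. We use no other property of it. The model \eqref{model} is the case $e=\eta+\varepsilon$, with
\begin{equation}\label{PG}
\E[\phi(e)]=\max_{\lm\le\mu\le\um}\E[\phi(\mu+\varepsilon)].
\end{equation}
We denote the corresponding family by $\cP_G$.

\begin{description}
\item[Data generation process:] We observe $(x_i,y_i)_{i\le T}$, where
\[
y_i=\alpha+\beta^\top x_i+e_i,\qquad(\alpha,\beta)\in\cK,
\]
and $\cK\subset\R^{1+q}$ is bounded with non-empty interior. A \emph{scenario} is a probability $P$ with a filtration $(\mathcal F_i)$ to which $(x_i,e_i)$ is adapted, such that:
\begin{enumerate}
\item[(a)] the conditional law $F_i$ of $e_i$ given $\mathcal F_{i-1}$ lies in $\cP$ almost surely;
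\item[(b)] $x_i$ is independent of $\mathcal F_{i-1}\vee\sigma(e_i)$ and has a fixed law $Q$, with all moments finite and a positive definite covariance matrix $\Sigma$.
\end{enumerate}
The class of all scenarios is denoted by $\cS_T$.
\end{description}

This is the classical description of the requirement that each of $e_1,x_1,e_2,x_2,\ldots$ be independent of its predecessors in Peng's sense. The intercept $\alpha$ expresses that the location of the errors is unknown. Some condition like (b) is necessary. If $\lm<\um$ and the $x_i$ are bounded and deterministic, the choice $\eta_i=(\lm+\um)/2+\delta^\top x_i$ confounds $\beta$ with $\beta+\delta$ for all small $\delta$.

The Fisher information of a law $F$ is
\[
I(F)=\sup_{g\in C_c^1(\R)}J(g,F),\qquad J(g,F)=\int(2g'-g^2)\,dF.
\]
Let $\cH$ be the reproducing kernel Hilbert space of $k(z,z')=e^{-(z-z')^2/2}$. The following exchange rule is a form of Huber's duality.

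\begin{lemma}\label{exch}
The minimum $I_*=\min_{F\in\cP}I(F)\in(0,\infty]$ is attained, and
\[
\sup_{g\in\cH}\min_{F\in\cP}J(g,F)=I_*.
\]
\end{lemma}

We call a minimizer $F_*$ \emph{least favourable}. A loss is \emph{bowl-shaped} if its sublevel sets are convex and symmetric about the origin.

\begin{assumption}\label{loss}
The loss $\ell:\R^q\to[0,\infty)$ is Borel, continuous almost everywhere, and of polynomial growth. For each $z$, the map $t\mapsto\ell(tz)$ is non-decreasing on $[0,\infty)$. Moreover, $\ell$ is bounded, or bowl-shaped, or tends to infinity at infinity.
\end{assumption}

This covers the square and quantile losses, redescending losses, and $\mathbf 1\{|z|>r\}$. For a possibly randomized estimator $b$, let
\[
R_T(b)=\sup_{(\alpha,\beta)\in\cK}\ \sup_{P\in\cS_T}E_P\,\ell\big(\sqrt T(b-\beta)\big).
\]

\begin{theorem}\label{main}
Suppose that $I_*<\infty$ and that Assumption~\ref{loss} holds. Let $Z\sim\cN(0,\Sigma^{-1})$.
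\begin{enumerate}
\item[(i)] The min-max risk satisfies
\begin{equation}\label{value}
\lim_{T\to\infty}\inf_bR_T(b)=\inf_{u\in\R^q}E\,\ell\big(u+Z/\sqrt{I_*}\big).
\end{equation}
The limit is the same if $\cS_T$ is replaced by the single scenario with i.i.d.\ errors of law $F_*$, independent of the covariates.
\item[(ii)] The statistics $\hat\beta$ and $\hat A$ of Section~\ref{s31} do not depend on $\cP$, $Q$, $\cK$ or $\ell$. For every $u\in\R^q$,
\[
\limsup_{T\to\infty}R_T\Big(\hat\beta+\frac{u}{\hat A\sqrt T}\Big)\le E\,\ell\Big(\frac{u+Z}{\sqrt{I_*}}\Big).
\]
In particular, $\hat\beta$ attains \eqref{value} simultaneously for all such families $\cP$ and all bowl-shaped losses in the class.
\end{enumerate}
\end{theorem}

Taking $\cP=\{F\}$ shows that the same estimator is efficient for i.i.d.\ errors with finite information and finite moments. Protection against model uncertainty therefore has no first-order cost in the classical model.

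\subsection{An optimal estimator for the regression parameter $\beta$}\label{s31}

Choose $L=L_T\to\infty$ with $2\le L\le\log T$. The growth may be arbitrarily slow. Put
\[
\kappa=L^{-4},\qquad\gamma=L^{-12},\qquad T_0=\lceil T^{3/4}\rceil,\qquad n=T-T_0.
\]
We write $\av(d_i)=n^{-1}\sum_{T_0<i\le T}d_i$, $k_z=k(z,\cdot)$ and $\dot k_z=\partial_zk(z,\cdot)$.

\medskip\noindent\textbf{Step 1. A pilot estimator.}
Let $\bar x_0$ and $\Sigma_0$ be the empirical mean and covariance matrix of $x_1,\ldots,x_{T_0}$. Set
\[
\tilde\beta=(\Sigma_0+T^{-1}\mathrm{Id})^{-1}\frac1{T_0}\sum_{i\le T_0}(x_i-\bar x_0)y_i,\qquad r_i=y_i-\tilde\beta^\top x_i.
\]

\noindent\textbf{Step 2. Scores and weights.}
Start at $i=T_0+1$ with $c_i=0$, $f_i=0\in\cH$ and $v_i=1$. At time $i$, put
\[
\psi_i=c_i+f_i,\qquad s_i=\psi_i(r_i),\qquad a_i=\psi_i'(r_i),\qquad w_i=v_i^{-1/2}.
\]
With $\Pi$ the projection onto the ball of radius $L$ in $\cH$, update
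\begin{align*}
c_{i+1}&=c_i-\kappa s_i,\\
f_{i+1}&=\Pi\big(f_i-\kappa(s_ik_{r_i}-\dot k_{r_i})\big),\\
v_{i+1}&=(1-\gamma)v_i+\gamma(s_i^2+L^{-2}).
\end{align*}

\noindent\textbf{Step 3. A weighted correction.}
Let $\rho_i$ be i.i.d.\ symmetric signs, independent of everything else. Put
\[
\bar x=\av(x_i),\qquad\hat\Sigma=\av\big((x_i-\bar x)(x_i-\bar x)^\top\big)+T^{-1}\mathrm{Id},\qquad A=\av(w_ia_i),
\]
and $\hat A=\max(A,T^{-1})$. The estimator is
\begin{equation}\label{est}
\hat\beta=\tilde\beta+\hat A^{-1}\hat\Sigma^{-1}\av\big((x_i-\bar x)\,w_i\,(s_i+\rho_i/L)\big).
\end{equation}

To first order, $\hat\beta-\beta$ is a martingale divided by $\hat A$. A G-normal limit arises when nature can steer the quadratic variation of such a martingale. The weights fix this quadratic variation in advance, and the signs keep it from degenerating. Nature can then act only on $\hat A$, which the gradient steps keep asymptotically above $\sqrt{I_*}$.

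\begin{theorem}\label{clt}
Let $I_*\in(0,\infty]$. The following hold uniformly over $(\alpha,\beta)\in\cK$ and $P\in\cS_T$.
\begin{enumerate}
\item[(i)] $Z_T=\hat A\sqrt T(\hat\beta-\beta)$ converges in law to $\cN(0,\Sigma^{-1})$, and its moments of each order are bounded.
\item[(ii)] $P(\hat A^2<j)=O(T^{-p})$ for every $j<I_*$ and $p\ge1$.
\item[(iii)] $E|\hat\beta-\beta|^p=O(T^{-p/2})$ for every $p\ge1$. In particular, $\hat\beta$ is strongly consistent.
\item[(iv)] $T\hat A^2(\hat\beta-\beta)^\top\hat\Sigma(\hat\beta-\beta)$ converges in law to $\chi^2_q$.
\end{enumerate}
\end{theorem}

The statistic $\hat A$ need not converge, and it need not be asymptotically independent of $Z_T$.

\section{Applications}\label{s4}

\subsection{The least favourable volatility}

We return to $\cP_G$, with $0<\ls<\us$. Put
\[
d=\frac{\um-\lm}2,\qquad m=\frac d{\us},\qquad F_0=\tfrac12\cN(\lm,\us^2)+\tfrac12\cN(\um,\us^2).
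\]
Since $F_0\in\cP_G$, we have $I_*<\infty$, and Theorem~\ref{main} applies. A \emph{constant-volatility law} is any mixture of the laws $\cN(\mu,\sigma^2)$ with $(\mu,\sigma)\in[\lm,\um]\times[\ls,\us]$.

\begin{theorem}\label{vol}
For the family $\cP_G$, the following hold.
\begin{enumerate}
\item[(i)] If $m^2\le\sqrt2-1$, then $F_0$ is least favourable, and
\[
I_*=\us^{-2}\big(1-m^2E\operatorname{sech}^2(m^2+m\zeta)\big).
\]
\item[(ii)] If $m^2>\sqrt2-1$, no constant-volatility law is least favourable.
\item[(iii)] As $m\to\infty$, $d^2I_*\to\pi^2$.
\item[(iv)] For every $m$, there is $F\in\cP_G$ such that $TE|\hat\beta-\beta|^2\to0$ when the errors are i.i.d.\ with law $F$, independent of the covariates.
\end{enumerate}
\end{theorem}

Thus the role of $\us$ in \cite[Theorem 2.1]{YY} carries over to estimation exactly up to $m=0.6435\ldots$, whatever the value of $\ls<\us$. Without variance uncertainty, $F_0$ remains least favourable up to $m\approx1.05$ \cite{CS}, and (iii) is the result of Bickel \cite{B81}. By (iv), the role of $\ls$ in the min-min problem never carries over: some path-dependent volatility is more favourable than every constant one.

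Least squares falls short of \eqref{value} in two ways. First, under $F_0$ its asymptotic covariance is $(d^2+\us^2)\Sigma^{-1}$. By (iii), for large $m$ it needs about $\pi^2$ times as many observations as $\hat\beta$ to give the same guarantee.

Second, take $q=1$, $\lm=\um=0$, and a bounded, non-constant Lipschitz loss $\ell$ as in Assumption~\ref{loss}. Consider errors $e_i=\sigma_i\zeta_i$, with $\sigma_i\in[\ls,\us]$ predictable and $\zeta_i$ independent copies of $\zeta$. The normalized least squares error is $\Sigma^{-1}T^{-1/2}\sum\sigma_i\zeta_i(x_i-Ex_i)+o_P(1)$. By Peng's central limit theorem, its worst-case risk is asymptotically at least $\E[\ell(\Sigma^{-1/2}\varepsilon)]$. By Lemma~\ref{rigid}, this strictly exceeds the bound $E\ell(\us Z)$ achieved by $\hat\beta$.

\subsection{Regression with latent groups}

We now consider the grouped data of \cite{YY,LY}. Let $\check\beta$ be the estimator \eqref{est} computed with $w_i\equiv1$.

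\begin{corollary}\label{groups}
Let the errors $e_i\sim\cN(\eta_i,\sigma_i^2)$ be independent of each other and of the covariates. Suppose that $(\eta_i,\sigma_i)\in[\lm,\um]\times[\ls,\us]$ is deterministic and constant on each of at most $T/L^8$ consecutive unknown groups. Put $\sigma_H=(T^{-1}\sum\sigma_i^{-1})^{-1}$ and $\bar I=T^{-1}\sum\sigma_i^{-2}$. Then:
\begin{enumerate}
\item[(i)] $TE(u^\top(\hat\beta-\beta))^2\le\sigma_H^2\,u^\top\Sigma^{-1}u+o(1)$ for every $u\in\R^q$;
\item[(ii)] $\sqrt{T\bar I}\,(\check\beta-\beta)$ converges in law to $\cN(0,\Sigma^{-1})$.
\end{enumerate}
\end{corollary}

The estimator of \cite{YY} takes its slope from a single block. That of \cite[Theorem 3]{LY}, which needs only three moments of $Q$, has asymptotic covariance $\frac{n_0}{n_0-1}(T^{-1}\sum\sigma_i^2)\Sigma^{-1}$ for windows of length $n_0$. Both estimators here improve on this, because
\[
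\bar I^{-1}\le\sigma_H^2\le T^{-1}\sum\sigma_i^2.
\]
The covariance in (ii) is that of weighted least squares with known groups and variances. We claim the min-max property only for $\hat\beta$.

\section{Conclusion}

Min-max regression under sublinear expectation reduces to a classical problem without convexity of the loss, without access to $\eta$, and without any limit on how often the error law changes. The classical model is the one of least Fisher information. For G-normal errors, it has constant volatility precisely when the mean uncertainty is at most an explicit threshold.

Above that threshold we have no closed form for $F_*$. The results are asymptotic, and the step sizes were chosen for the proof and have not been tested numerically. We also do not estimate $(\lm,\um,\ls,\us)$, since a general scenario need never use these extreme values.

\appendix
\section{Preliminaries}\label{sA}

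\paragraph{The G-normal distribution.}
The supremum \eqref{rep} agrees with the one over Brownian integrals used in \cite{YY}; see \cite{DNS}. For convex $\phi$ it equals $E\phi(\us\zeta)$ \cite[Section 2.2]{P}. We use Peng's central limit theorem in the form of \cite[Theorem 1]{PZ}. If the $\epsilon_i$ are i.i.d.\ with mean $0$, variance $1$ and a finite third moment, and $\phi$ is Lipschitz, then
\[
\sup E\phi\Big(T^{-1/2}\sum_{i\le T}\sigma_i\epsilon_i\Big)\to\E[\phi(\varepsilon)],
\]
where the supremum is over predictable $\sigma_i\in[\ls,\us]$.

The oscillating Brownian motion has volatility $\sigma_+$ on the positive half-line and $\sigma_-$ on the negative one. Started at $0$, its density at time $1$ is \cite{KW}
\begin{equation}\label{obm}
\frac{2\sigma_\mp}{\sqrt{2\pi}\,\sigma_\pm(\sigma_++\sigma_-)}\,e^{-z^2/(2\sigma_\pm^2)},\qquad\pm z>0.
\end{equation}

\paragraph{Fisher information.}
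We have $I(F)<\infty$ if and only if $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and then $I(F)=\int f'^2/f>0$ \cite[Theorem 4.2]{HR}. By its definition, $I$ is convex and weakly lower semicontinuous. If $F$ has all moments, a cut-off shows that $J(g,F)\le I(F)$ for every $g\in C^1$ with $g$ and $g'$ of polynomial growth.

Regression with i.i.d.\ errors of finite information is differentiable in quadratic mean in $(\alpha,\beta)$. Its information matrix is $\mathcal I=I(F)E[\tilde x\tilde x^\top]$, where $\tilde x=(1,x^\top)^\top$. By \cite[Theorem 7.2]{vdV}, the likelihood ratio for a shift $h/\sqrt T$ satisfies
\begin{equation}\label{lan}
\log\Lambda_T(h)=h^\top D_T-\tfrac12h^\top\mathcal Ih+o_P(1),\qquad D_T\Rightarrow\cN(0,\mathcal I).
\end{equation}
Anderson's lemma \cite[Lemma 8.5]{vdV} says that $E\ell(u+W)$ is minimal at $u=0$ when $\ell$ is bowl-shaped and $W$ is centred normal.

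\paragraph{Martingales.}
For martingale differences $d_i$ and $p\ge2$, Burkholder's inequality gives $\|\sum d_i\|_p\le C_p\|\sum d_i^2\|_{p/2}^{1/2}$. For a martingale difference array, suppose that $\sum_id_{Ti}^2$ tends in probability to a constant $v$ and that $E\max_id_{Ti}^2\to0$. Then $\sum_id_{Ti}\Rightarrow\cN(0,v)$. See \cite[Theorems 2.10 and 3.2, and the remarks after the latter]{HH}.

\paragraph{The space $\cH$.}
For $g\in\cH$, we have $g(z)=\langle g,k_z\rangle$ and $g'(z)=\langle g,\dot k_z\rangle$, and $k_z,\dot k_z$ are orthonormal. Hence $|g|,|g'|\le\|g\|$, and likewise $|g''|\le\sqrt3\|g\|$. The norm is translation invariant. The space is contained in $C_0^1(\R)$. It is dense there, since it contains all functions with a smooth, compactly supported Fourier transform.

\section{Proofs}\label{sB}

\subsection{Proof of Lemma~\ref{rigid}}

Write $U_t\phi(y)=E\phi(y+\sqrt t\zeta)$. Fix $\sigma'\in[\ls,\us]$ and $0<h<1$. Use volatility $\sigma$ until time $1-h$, and then the better of $\sigma$ and $\sigma'$. By assumption this brings no gain. The position at time $1-h$ has full support, so by continuity $U_{\sigma'^2h}\phi\le U_{\sigma^2h}\phi$ everywhere.

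Apply $U_t$, divide the difference by $h$, and let $h\to0$. This gives $(\sigma^2-\sigma'^2)(U_t\phi)''\ge0$. Now take $\sigma'=\ls$ or $\sigma'=\us$, and let $t\to0$. \qed

\subsection{Proof of Theorem~\ref{popthm}}

The two criteria are the supremum and the infimum over $\cM$ of $E\phi(x+M_1)$, where $x=(\beta-b)^\top X$. By symmetry it suffices to compare $x>0$ with $x=0$.

Given $M\in\cM$, let $\tau$ be its hitting time of $x/2$. Put $M'_t=-M_t$ for $t\le\tau$ and $M'_t=M_t-x$ afterwards. This is a bijection of $\cM$, because $\tau$ is also the hitting time of $-x/2$ by $M'$. It preserves the quadratic variation, and
\[
E\phi(x+M_1')-E\phi(M_1)=E\big[\phi(x-M_1)-\phi(M_1);\ \tau>1\big].
\]
On $\{\tau>1\}$ we have $x-M_1>|M_1|$, so the integrand is non-negative. Since $\phi$ is not constant, $\phi(x+u)>\phi(u)$ for some $u\ge0$. Hence there is $\delta>0$ such that the integrand is at least $\delta$ when $|M_1+u|<\delta$.

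Write $M_t=W_{\langle M\rangle_t}$ for a Brownian motion $W$. The event
\[
\Big\{\max_{s\le\us^2}W_s<x/2,\quad\max_{\ls^2\le s\le\us^2}|W_s+u|<\delta\Big\}
\]
has a probability $p_0>0$ that does not depend on $M$. So both criteria are larger at $x$ than at $0$ by at least $\delta p_0$. The same proof applies to a constant volatility. \qed

\subsection{Proof of Lemma~\ref{exch}}

The positive, lower semicontinuous function $I$ attains its minimum on the compact set $\cP$. Both $\cH$ and $C_c^1$ are dense in $C_0^1$, so $I(F)=\sup_{g\in\cH}J(g,F)$. The function $J$ is concave and continuous in $g$, and affine and continuous in $F$. As $\cP$ is compact and convex, Sion's minimax theorem \cite{Si} gives the identity. \qed

\subsection{Proof of Theorem~\ref{clt}}\label{pclt}

We begin with a pathwise lemma. The constants in $O(\cdot)$ are non-random.

\begin{lemma}\label{path}
Let $(r_i)$ be any real sequence. Let $g_i\in\cH$ satisfy $\|g_i\|\le L$ and be constant on each of at most $T/L^8$ consecutive intervals covering the indices. Put $h_i=2g_i'-g_i^2$. Then
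\begin{align}
\av(w_is_i)&=O(1/L),\label{p1}\\
2A&\ge\av(w_is_i^2)+\av(w_ih_i(r_i))-O(1/L),\label{p2}\\
\av\big(w_i^2(s_i^2+L^{-2})\big)&=1+O(1/L),\label{p3}\\
\av(w_is_i^2)&=\av(1/w_i)+O(1/L).\label{p4}
\end{align}
The first two statements also hold with $w_i\equiv1$.
\end{lemma}

\begin{proof}
Since $c_{i+1}=(1-\kappa)c_i-\kappa f_i(r_i)$ and $\|f_i\|\le L$, we have $|c_i|\le L$. Hence
\[
|\psi_i|\le2L,\qquad|\psi_i'|\le L,\qquad|\psi_i''|\le2L,\qquad L^{-2}\le v_i\le5L^2.
\]
It follows that $w_i\le L$, $|v_{i+1}-v_i|\le5\gamma L^2$ and $|w_{i+1}-w_i|\le3L^{-7}$. Summation by parts over $n'$ consecutive indices gives
\begin{equation}\label{abel}
\Big|\sum w_i(b_i-b_{i+1})\Big|\le(2L+3n'L^{-7})\max|b_i|
\end{equation}
for any real sequence $(b_i)$. As $s_i=L^4(c_i-c_{i+1})$, this proves \eqref{p1}.

On an interval where $g_i=g$, let $b_i=c_i^2+\|f_i-g\|^2\le5L^2$. The update direction $(s_i,\,s_ik_{r_i}-\dot k_{r_i})$ has squared norm $2s_i^2+1\le9L^2$. The projection does not increase the distance to $g$. Therefore
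\begin{align*}
\kappa^{-1}(b_i-b_{i+1})+9\kappa L^2
&\ge2\big(s_i^2-s_ig(r_i)-a_i+g'(r_i)\big)\\
&\ge s_i^2-2a_i+h_i(r_i).
\end{align*}
Multiply by $w_i$, apply \eqref{abel} on each interval, and average. The left side contributes at most
\[
5L^6\big(2L^{-7}T/n+3L^{-7}\big)+9/L=O(1/L).
\]
This proves \eqref{p2}. So far we have used only $0<w_i\le L$ and \eqref{abel}, which also hold for $w_i\equiv1$.

Finally, let $H(v)=\log v$ or $H(v)=2\sqrt v$. On $[L^{-2},5L^2]$ we have $|H|\le5L$ and $|H''|\le L^4$. Taylor's formula gives
\[
H(v_{i+1})-H(v_i)=\gamma H'(v_i)(s_i^2+L^{-2}-v_i)+O(\gamma^2L^8).
\]
The left side telescopes, so
\[
\av\big(H'(v_i)(s_i^2+L^{-2}-v_i)\big)=O(L^{13}/n+L^{-4}).
\]
The first choice of $H$ gives \eqref{p3}. The second gives \eqref{p4}, since $w_iL^{-2}\le1/L$.
\end{proof}

Write $X=O_*(b_T)$ if $\|X\|_p\le C_pb_T$ for every $p$, uniformly in the parameters, the scenario and any index $i$. Such bounds multiply, by H\"older's inequality. By Burkholder's inequality,
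\begin{equation}\label{md}
\av(d_i)=O_*(b_TT^{-1/2})\quad\text{for martingale differences }d_i=O_*(b_T).
\end{equation}
We absorb $\alpha$ into $e_i$ and translate the functions $g_i$ accordingly. This preserves their norms and the uniform moment bounds. We also adjoin $\rho_1,\ldots,\rho_i$ to $\mathcal F_i$. Then $\psi_i$ and $w_i$ are $\mathcal F_{i-1}$-measurable. Put $\xi_i=x_i-Ex_i$ and $\Delta=\beta-\tilde\beta$, so that $r_i=e_i+x_i^\top\Delta$.

\medskip\noindent\emph{(a) The pilot.}
We have $\hat\Sigma-\Sigma=O_*(T^{-1/2})$. The norm of $\hat\Sigma^{-1}$ never exceeds $T$, and it exceeds $2\|\Sigma^{-1}\|$ with probability $O(T^{-p})$ for every $p$. Hence $\hat\Sigma^{-1}=O_*(1)$, and the same holds for the inverse in Step~1. The variables $\xi_i$ and $\xi_ie_i$ are martingale differences. It follows that
\[
\Delta=O_*(T_0^{-1/2})=O_*(T^{-3/8}).
\]

\noindent\emph{(b) The denominator.}
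Let $(g_i)$ be a deterministic sequence as in Lemma~\ref{path}, with norms bounded independently of $T$. Suppose that $J(g_i,F_i)\ge j_i\ge0$ almost surely. The functions $h_i$ are uniformly bounded and Lipschitz, and $w_i(h_i(e_i)-J(g_i,F_i))$ is a martingale difference. By (a), \eqref{md} and \eqref{p2},
\begin{equation}\label{den1}
2A\ge\av(w_is_i^2)+\av(w_ij_i)-O(1/L)+O_*(T^{-1/4}).
\end{equation}
Now use \eqref{p4} and the inequality $1/w_i+w_ij_i\ge2\sqrt{j_i}$. We obtain
\begin{equation}\label{den2}
A\ge\av\big(\sqrt{j_i}\big)-O(1/L)+O_*(T^{-1/4}).
\end{equation}
For $0<j<j'<I_*$, Lemma~\ref{exch} gives one function $g$ with $J(g,F)\ge j'$ on all of $\cP$. Take $g_i\equiv g$ in \eqref{den2}. Markov's inequality proves (ii). Since $\hat A\ge1/T$ and $|A|\le L^2$, it also gives
\begin{equation}\label{inv}
1/\hat A=O_*(1),\qquad\hat A-A=O_*(T^{-1}).
\end{equation}

\noindent\emph{(c) The expansion.}
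Let $\hat t_i=w_i(s_i+\rho_i/L)$ and $t_i=w_i(\psi_i(e_i)+\rho_i/L)$. Taylor's formula gives
\[
\hat t_i=t_i+w_i\psi_i'(e_i)\,x_i^\top\Delta+O_*(L^2T^{-3/4}),\qquad
\av(w_i\psi_i'(e_i))=A+O_*(L^2T^{-3/8}).
\]
By condition (b) on scenarios, $w_i\psi_i'(e_i)(\xi_ix_i^\top-\Sigma)$ is a martingale difference. Hence
\[
\av(\xi_i\hat t_i)=\av(\xi_it_i)+A\hat\Sigma\Delta+O_*(L^2T^{-3/4}).
\]
By \eqref{p1} and \eqref{md}, $\av(\hat t_i)=O_*(1/L)$. Replacing $\xi_i$ by $x_i-\bar x$ on the left therefore changes it by $O_*(T^{-1/2}/L)$. We substitute into \eqref{est}. By \eqref{inv}, the terms in $\Delta$ cancel up to a negligible error, and
\begin{equation}\label{exp}
Z_T=\sqrt{T/n}\;\hat\Sigma^{-1}S_T+O_*(1/L),\qquad S_T=\sqrt n\,\av(\xi_it_i).
\end{equation}

\noindent\emph{(d) The numerator.}
We have $|t_i|\le3L^2$. The variables $\xi_it_i$, $t_i^2(\xi_i\xi_i^\top-\Sigma)$ and $w_i^2\psi_i(e_i)\rho_i$ are martingale differences. Also $s_i-\psi_i(e_i)=O_*(LT^{-3/8})$. Thus the quadratic variation of $S_T$ is
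\begin{equation}\label{qv}
\av(t_i^2\xi_i\xi_i^\top)=\av\big(w_i^2(s_i^2+L^{-2})\big)\,\Sigma+O_*(T^{-1/4}).
\end{equation}
By \eqref{p3}, this equals $\Sigma+O_*(1/L)$. Burkholder's inequality gives $S_T=O_*(1)$. Moreover, $n^{-1}E\max_i|\xi_it_i|^2=O(L^4n^{-1/2})\to0$.

The martingale central limit theorem, applied to linear combinations, now gives $S_T\Rightarrow\cN(0,\Sigma)$ along every sequence of parameters and scenarios. With \eqref{exp}, this proves (i) and (iv). Part (iii) follows from (i), \eqref{inv} and the Borel--Cantelli lemma. \qed

\subsection{Proof of Theorem~\ref{main}}

\emph{Upper bound.}
Let $A_*=\min(\hat A,\sqrt{I_*})$. The estimator in (ii) has normalized error $(Z_T+u)/\hat A$. Monotonicity along rays gives
\[
\ell\big((Z_T+u)/\hat A\big)\le\ell\big((Z_T+u)/A_*\big).
\]
Take any sequence of parameters and scenarios. By Theorem~\ref{clt} and \eqref{inv}, $A_*\to\sqrt{I_*}$ in probability, and $(Z_T+u)/A_*$ has bounded moments of each order. Since $\ell$ is continuous almost everywhere and of polynomial growth, the expectation of the right side tends to $E\ell((Z+u)/\sqrt{I_*})$. This proves the inequality in (ii) and the upper bound in \eqref{value}.

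\medskip\noindent\emph{Lower bound.}
Use only the scenario with i.i.d.\ errors of law $F_*$, and suppose first that $\ell$ is bounded. Fix an interior point $(\alpha_0,\beta_0)$ of $\cK$. Give the local parameter $h=(h_1,h_2)\in\R\times\R^q$ the prior $\nu=\cN(0,a\mathcal I^{-1})$. For $C\in(0,\infty]$, define
\[
G_C(D)=\inf_{z\in\R^q}\int\ell(z-h_2)\min\big(C,\,e^{h^\top D-h^\top\mathcal Ih/2}\big)\,\nu(dh).
\]
For finite $C$ this function is bounded and continuous. Also $G_C\uparrow G_\infty$, because $\ell$ is bounded.

The prior probability that $(\alpha_0,\beta_0)+h/\sqrt T\notin\cK$ tends to zero. So, uniformly over estimators $b$, the maximal risk is at least
\[
\int E_0\big[\ell\big(\sqrt T(b-\beta_0)-h_2\big)\min(C,\Lambda_T(h))\big]\,\nu(dh)-o(1)\ \ge\ E_0G_C(D_T)-o(1).
\]
The inequality uses \eqref{lan} and dominated convergence. Let $T\to\infty$ and then $C\to\infty$. The limit is the Bayes risk for one observation from $\cN(\mathcal Ih,\mathcal I)$.

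In that experiment the posterior law of $h$ is normal with covariance $\frac a{1+a}\mathcal I^{-1}$. The block of $\mathcal I^{-1}$ corresponding to $\beta$ is $\Sigma^{-1}/I_*$. The Bayes risk is therefore
\[
\inf_uE\,\ell\Big(u+\sqrt{\tfrac a{1+a}}\,W\Big),\qquad W=Z/\sqrt{I_*}.
\]
As $a\to\infty$, convergence in total variation gives the lower bound $V(\ell):=\inf_uE\ell(u+W)$.

For unbounded $\ell$, it remains to show that $V(\ell\wedge K)\to V(\ell)$ as $K\to\infty$. For bowl-shaped $\ell$, this follows from Anderson's lemma and monotone convergence. If $\ell$ tends to infinity, choose $u_K$ within $1/K$ of the infimum $V(\ell\wedge K)$. As $V(\ell)<\infty$, the points $u_K$ stay bounded and have a limit point $u$. For fixed $K_0$, the function $E(\ell\wedge K_0)(\cdot+W)$ is continuous. Hence
\[
\lim_KV(\ell\wedge K)\ge E(\ell\wedge K_0)(u+W),
\]
and we let $K_0\to\infty$. This proves (i). The last assertion of (ii) follows from Anderson's lemma. \qed

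\subsection{Proof of Theorem~\ref{vol}}

For (i) and (ii), translate and rescale so that $\us=1$ and $[\lm,\um]=[-m,m]$.

\medskip\noindent(i).
The negative logarithmic derivative of the density of $F_0$ is $\psi_0(z)=z-m\tanh(mz)$. Put $\phi_0=\psi_0^2-2\psi_0'$, that is,
\[
\phi_0(z)=z^2-2mz\tanh(mz)+m^2\operatorname{sech}^2(mz)+m^2-2.
\]
With $t=\tanh(mz)$, we have $mzt\ge0$ and
\[
\phi_0''(z)=2-4m^2(1-t^2)(1-mzt)-2m^4(1-t^2)(1-3t^2)\ge2-4m^2-2m^4,
\]
with equality at $z=0$. Therefore
\begin{equation}\label{cvx}
\phi_0\text{ is convex}\iff m^2\le\sqrt2-1.
\end{equation}
In that case, since $\phi_0$ is also even, \eqref{PG} gives
\[
\E[\phi_0(e)]=E\phi_0(m+\zeta)=\int\phi_0\,dF_0=-I(F_0).
\]
For every $F\in\cP_G$ it follows that $I(F)\ge J(\psi_0,F)=-\int\phi_0\,dF\ge I(F_0)$. The stated formula is $I(F_0)=\int\psi_0'\,dF_0$.

\medskip\noindent(ii).
Suppose that $F=\int\cN(\mu,\sigma^2)\,\nu(d\mu,d\sigma)$ is least favourable. By reflection and the convexity of $I$, we may assume that $\nu$ is symmetric in $\mu$. Let $f$ be the density of $F$, and put $\psi=-f'/f$ and $\phi=\psi^2-2\psi'$.

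Each ratio $f^{(k)}/f$ is a posterior mean of a polynomial in $z$ with bounded coefficients, so $\phi\in\Lip$. In the same posterior notation,
\[
\psi(z)=E\Big[\frac{z-\mu}{\sigma^2}\,\Big|\,z\Big],\qquad
\psi'(z)=E[\sigma^{-2}\mid z]-\operatorname{Var}\Big(\frac{z-\mu}{\sigma^2}\,\Big|\,z\Big).
\]
Thus $|\psi(z)|\ge|z|-m$ and $\psi'\le\ls^{-2}$. So $\phi$ tends to $+\infty$ at both ends, and it is not concave.

Let $F_1\in\cP_G$ have finite information and density $f_1$, and put $f_t=(1-t)f+tf_1$. The integrand $f_t'^2/f_t$ is convex in $t$. Monotone convergence and integration by parts give Huber's variational condition
\[
0\le\frac d{dt}\Big|_{0+}\int\frac{f_t'^2}{f_t}
=\int\big[-2\psi(f_1'-f')-\psi^2(f_1-f)\big]=\int\phi\,dF-\int\phi\,dF_1.
\]
Given $\mu\in[-m,m]$ and $M\in\cM$, take for $F_1$ the law of $\mu+M_{1-h}+\sqrt h\,\zeta$, with $\zeta$ independent of $M$. It lies in $\cP_G$ and has information at most $1/h$. Letting $h\to0$ gives $E\phi(\mu+M_1)\le\int\phi\,dF$. Hence $\int\phi\,dF=\E[\phi(e)]$.

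For every $(\mu,\sigma)$ in the rectangle,
\[
E\phi(\mu+\sigma\zeta)\le\E[\phi(\mu+\varepsilon)]\le\E[\phi(e)].
\]
Both inequalities must therefore be equalities $\nu$-almost everywhere. As $\phi$ is not concave, Lemma~\ref{rigid} forces $\sigma=1$ almost everywhere. As $\ls<1$, the same lemma then shows that $\phi$ is convex.

The function $\mu\mapsto E\phi(\mu+\zeta)$ is now even and strictly convex, so it is maximal on $[-m,m]$ only at $\pm m$. Thus $F=F_0$ and $\phi=\phi_0$. By \eqref{cvx}, $m^2\le\sqrt2-1$.

\medskip\noindent(iii).
Rescale so that $[\lm,\um]=[-1,1]$ and $\us\to0$. The density $\cos^2(\pi z/2)$ on $[-1,1]$ has information $\pi^2$. Its convolution with $\cN(0,\us^2)$ lies in $\cP_G$, so convexity of $I$ gives $I_*\le\pi^2$.

Every $F\in\cP_G$ satisfies $\int(|z|-1)^+dF\le\us$. So the laws $F_*$ are tight, and their limit points are supported on $[-1,1]$. If such a limit has finite information, its density $f$ vanishes at $\pm1$. Wirtinger's inequality then gives $I=4\int((\sqrt f)')^2\ge\pi^2$. Lower semicontinuity completes the proof of (iii).

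\medskip\noindent(iv).
Take for $F$ the law \eqref{obm} with $(\sigma_+,\sigma_-)=(\us,\ls)$, shifted by $\lm$. It lies in $\cP_G$. Its density has a jump, so $I(F)=\infty$. Theorem~\ref{clt} with $\cP=\{F\}$ gives $\hat A\to\infty$ in probability. Since $Z_T$ and $1/\hat A$ are $O_*(1)$, we obtain $E|Z_T/\hat A|^2\to0$. \qed

\subsection{Proof of Corollary~\ref{groups}}

Fix $\delta\in(0,1)$. For each $(\mu,\sigma)$ there is $g\in\cH$ with $J(g,\cN(\mu,\sigma^2))>(1-\delta)\sigma^{-2}$, and this inequality persists in a neighbourhood. By compactness, finitely many functions $g$ serve the whole rectangle. So \eqref{den1} and \eqref{den2} hold with $j_i=(1-\delta)\sigma_i^{-2}$.

\medskip\noindent(i).
Since $\delta$ is arbitrary and $T_0/T\to0$, \eqref{den2} gives $\hat A\ge\sigma_H^{-1}-o_P(1)$. The claim follows from Theorem~\ref{clt}(i) and \eqref{inv}.

\medskip\noindent(ii).
Let $w_i\equiv1$ and $V=\av(s_i^2)$. The proof of \eqref{den1} uses only \eqref{p2} from Lemma~\ref{path}, so it remains valid. It yields \eqref{inv} and
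\[
2A\ge V+\bar I-o_P(1).
\]
For fixed $\lambda>0$ we have $J(\lambda\psi_i,F_i)\le\sigma_i^{-2}$. By \eqref{md} and the bound on $\Delta$, this implies
\[
2\lambda A-\lambda^2V\le\bar I+o_P(1).
\]
The two inequalities give $(1-\lambda)(\lambda V-\bar I)\le o_P(1)$. Taking $\lambda$ close to $1$ on either side gives $V=\bar I+o_P(1)$. The case $\lambda=1$ then gives $A=\bar I+o_P(1)$.

The proofs of \eqref{exp} and \eqref{qv} use neither \eqref{p3} nor \eqref{p4}. So \eqref{exp} holds for $\check\beta$, and $S_T$ has quadratic variation $\bar I\Sigma+o_P(1)$. Apply the martingale central limit theorem along subsequences on which $\bar I$ converges. \qed

\end{document}
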